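# Sharp Complexity of the Limited-Curvature and Inexactness Tests in Nonconvex Newton-MR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-MR with inexact Hessians stops its inner solver, MINRES, when an inexactness test with tolerance $\eta$ holds or a residual has curvature at most $\tau$. We determine how long both tests can keep failing. Over all symmetric matrices of norm at most $L$, in all dimensions, the largest number of iterations is asymptotic to
$$\tfrac14\big[a\log(1+b/a)+b\log(1+a/b)\big],\qquad a=L/\tau,\quad b=L^2/(2\eta^2),$$
as $a,b\to\infty$. This leads to matching upper and lower bounds for the iteration and operation complexities of Newton-MR, at every level of Hessian error. The iteration complexity does not depend on $\tau$. We also show that the curvature test certifies only curvature $\tau^2/L$ on the Krylov subspace. Applying the same test to the update direction of MINRES raises the certificate to a sharp $\tau/2$ and gives an accelerated iteration bound.

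## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and possibly nonconvex. Newton-MR methods [2, 5] obtain search directions by applying MINRES [4] to the Newton system. Lim and Roosta [1] showed that such a method converges under an arbitrarily large bounded Hessian error, without damping. Their inner solver stops when the residual of the normal equation is relatively small, or when the MINRES residual has curvature at most $\tau=\sigma d$.

The existing guarantees for these two tests depend on the dimension or on the spectrum. The factor $d$ in $\tau$ is used to certify curvature $\sigma$ on the Krylov subspace [1, Lemma 1], and it also appears in the constrained extensions [6, 7]. The iteration bound in [1, Theorem 1] grows like $d^{-2}\sigma^{-4}$ as $\sigma\to0$. The bound on inner iterations in [1, Lemma 6] exceeds $d$ whenever $\tau\le0.8L$. The dimension-free bounds in [2, 6] require assumptions on how the gradient is distributed over the eigenspaces. The asymptotic analysis in [8] adds a safeguard that falls back on the gradient.

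The curvature test has a longer history. It is equivalent to the test of Dembo and Steihaug [9] for conjugate gradients (CG); see Remark 1. Capped CG [10] achieves an accelerated iteration bound using damping and further tests, including one for slow convergence. Dahito and Orban [11] monitor the curvature of both the residual and the search direction in the conjugate residual method. To our knowledge, the worst-case behaviour of the two tests in [1] has not been determined.

*Our objective is to find what these tests certify and what they cost, assuming only a bound on the norm of the matrix.* In particular, (i) we find the optimal dimension-free curvature certificate (Theorem 1); (ii) we find the worst-case number of inner iterations, including its leading constant (Theorem 4); (iii) we determine the iteration and operation complexities of the method of [1] up to constant factors (Theorems 2 and 5); and (iv) we show that testing the update direction restores acceleration (Theorem 6 and Corollary 2).

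After fixing notation, we describe the algorithm and the structure of its inner iterations in Section 2. Section 3 contains the complexity analyses and Section 4 concludes. Standard MINRES identities are proved in the appendix.

### Notation

Norms are Euclidean or spectral, logarithms are natural, and arithmetic is exact. We write $g_k=\nabla f(x_k)$, $f^\star=\inf f$ and $\Delta=f(x_0)-f^\star$. The index $k$ is dropped within a single outer iteration.

For symmetric $H$ and $g\ne0$, let $\mathcal K_t=\operatorname{span}\{g,\dots,H^{t-1}g\}$. The MINRES iterate $s_t$ minimizes $\|Hs+g\|$ over $\mathcal K_t$, with $s_0=0$. We set
$$r_t=-g-Hs_t,\qquad R_t=\|r_t\|^2,\qquad \delta_t=R_{t-1}-R_t,\qquad h_t=\langle r_t,Hr_t\rangle .$$
The curvature of $v\neq0$ is $\kappa(v)=\langle v,Hv\rangle/\|v\|^2$, and $\kappa_t=\kappa(r_t)$. The Ritz values on a subspace are the eigenvalues of the compression of $H$ to that subspace.

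### Definitions

**Definition 1 (Inexact Hessian).** A symmetric matrix $H_k$ is admissible at level $\varepsilon\ge0$ if $\|H_k-\nabla^2f(x_k)\|\le\varepsilon$.

**Definition 2 (Polyak–Łojasiewicz Condition).** The function $f$ is $\mu$-PL if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$. For such functions we seek $f(x)-f^\star\le\varepsilon_f$, where $\varepsilon_f<\Delta$. For general functions we seek $\|\nabla f(x)\|\le\varepsilon_g$.

**Definition 3 (Entropy Function).** For $a,b>0$, let
$$E(a,b)=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big)=\min_{0<q<1}\Big\{a\log\frac1q+b\log\frac1{1-q}\Big\}.\tag{1.1}$$
This function is increasing in each argument and homogeneous of degree one.

## 2. Newton-MR and Its Termination Conditions

Fix $\eta>0$ and $\tau\ge0$. For $t=0,1,\dots$, the inner solver of [1] checks the following conditions in order.

**Condition 1 (Inexactness).** If $t\ge1$ and $\|Hr_t\|\le\eta\|Hs_t\|$, return $s_t$ with `Type = SOL`.

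**Condition 2 (Limited Curvature).** If $h_t\le\tau R_t$, return $r_t$ with `Type = LC`.

Let $T$ be the index at which the solver stops. It uses $T+1$ products with $H$, or $T$ if $r_T=0$.

**Algorithm 1 (Newton-MR with Inexact Hessian [1]).** Fix $\rho,\xi\in(0,1)$. At iteration $k$:

1. Run MINRES on $(H_k,g_k)$ with Conditions 1 and 2 to obtain a direction $v_k$.
2. Starting from $\alpha=1$, test $f(x_k+\alpha v_k)\le f(x_k)+\rho\alpha\langle g_k,v_k\rangle$. If this fails, multiply $\alpha$ by $\xi$ until it holds. If it holds at $\alpha=1$ and `Type = LC`, replace $\alpha$ by $\alpha/\xi$ as long as the new value passes.
3. Set $x_{k+1}=x_k+\alpha v_k$.

We use the following identities. They are standard in substance [3, 14] and are proved in the appendix.

**Properties 1.** *Suppose $h_0,\dots,h_n$ are nonzero. Then $\delta_1,\dots,\delta_{n+1}>0$, and $r_0,\dots,r_t$ is a basis of $\mathcal K_{t+1}$ for $t\le n$. For $0\le i<j\le n+1$ and $1\le t\le n$,*
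$$\langle r_i,r_j\rangle=R_j,\qquad\langle r_i,Hr_j\rangle=0,\qquad\|Hs_j\|^2=R_0-R_j,\tag{2.1}$$
$$\|Hr_t\|^2=h_t^2\Big(\frac1{\delta_t}+\frac1{\delta_{t+1}}\Big),\tag{2.2}$$
$$s_j=\sum_{i<j}\frac{R_i-R_j}{h_i}\,r_i.\tag{2.3}$$
*If $0\le t\le n$ and $v=\sum_{i=0}^t(z_{i+1}-z_i)r_i$ with $z_0=0$, then*
$$\|v\|^2=\sum_{i=0}^tR_i(z_{i+1}^2-z_i^2),\qquad\langle v,Hv\rangle=\sum_{i=0}^th_i(z_{i+1}-z_i)^2.\tag{2.4}$$

The next lemma describes which sequences $(R_t,h_t)$ can occur. It is a MINRES form of the classical descriptions of Jacobi matrices by Stieltjes strings [12] and chain sequences [13]. The idea of prescribing a convergence history goes back to [14].

**Lemma 1.** *For numbers*
$$R_0>Q_1>R_1>\dots>Q_n>R_n>Q_{n+1}\ge0,\tag{2.5}$$
*write $m_t=Q_t-R_t$ and $\ell_t=R_{t-1}-Q_t$, with the convention $1/m_0=0$.*

*(i) If $\|H\|\le L$ and $h_0,\dots,h_n>0$, there are $Q_1,\dots,Q_{n+1}$ satisfying (2.5) and*
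$$\frac L{h_t}=\frac1{m_t}+\frac1{\ell_{t+1}},\qquad0\le t\le n.\tag{2.6}$$

*(ii) Conversely, take any numbers satisfying (2.5) and nonzero $h_0,\dots,h_n$ with $L/|h_t|\ge1/m_t+1/\ell_{t+1}$. They are produced by MINRES, with $R_{n+1}=0$, for some $(H,g)$ of dimension $n+1$ with $\|H\|\le L$. If all $h_t>0$, then $H\succ0$.*

*Proof.* Scale so that $L=1$. For $m,\ell>0$,
$$mx^2+\ell y^2-\frac{m\ell}{m+\ell}(y-x)^2=\frac{(mx+\ell y)^2}{m+\ell}.\tag{2.7}$$

(i) For $v$ as in (2.4), let $q_t(z)=\|v\|^2-\langle v,Hv\rangle\ge0$. We construct the $Q_t$ inductively so that
$$q_t(z)=\sum_{i=1}^t\frac{(m_iz_i+\ell_{i+1}z_{i+1})^2}{m_i+\ell_{i+1}}+Q_{t+1}z_{t+1}^2 .$$
For $t=0$, take $Q_1=R_0-h_0$. If the formula holds for $t-1$, then $q_t$ is the sum of the first $t-1$ squares and the binary form
$$m_tz_t^2+R_tz_{t+1}^2-h_t(z_{t+1}-z_t)^2 .$$
The squares can be made zero by choosing $z_{t-1},\dots,z_1$ successively. Hence the binary form is positive semidefinite. Its off-diagonal entry $h_t$ is nonzero, so its diagonal entry $m_t-h_t$ is positive.

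Thus (2.6) defines a positive $\ell_{t+1}$. With $Q_{t+1}=R_t-\ell_{t+1}$, identity (2.7) gives the formula for $t$. Making all squares in $q_n$ zero shows that $Q_{n+1}\ge0$.

(ii) Put $\delta_{n+1}=R_n$. Choose orthogonal vectors $y_1,\dots,y_{n+1}$ with $\|y_i\|^2=\delta_i$, and let $r_t=\sum_{i>t}y_i$ and $g=-r_0$. Define $H$ on the basis $r_0,\dots,r_n$ by $\langle r_i,Hr_j\rangle=h_i\mathbf 1_{i=j}$. Taking inner products with the $y_j$ gives
$$Hr_t=h_t\big(y_{t+1}/\delta_{t+1}-y_t/\delta_t\big),$$
where the second term is absent for $t=0$. By induction, $\mathcal K_t=\operatorname{span}\{r_0,\dots,r_{t-1}\}$ and $H\mathcal K_t=\operatorname{span}\{y_1,\dots,y_t\}$. So $r_t$ is the MINRES residual. Finally, (2.4) and (2.7) give, for every $v$,
$$|\langle v,Hv\rangle|\le\sum_{t=1}^n(\ell_t+m_t)z_t^2+\ell_{n+1}z_{n+1}^2\le\|v\|^2.\qquad\square$$

We can now say what is certified while Condition 2 fails.

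**Theorem 1.** *Suppose $\kappa_0,\dots,\kappa_n\ge\tau>0$. The Ritz values $\theta_0\le\dots\le\theta_n$ on $\mathcal K_{n+1}$ are positive and satisfy*
$$\theta_j\,\theta_{n-j}\ge\tau^2,\qquad0\le j\le n.$$
*In particular, if $\|H\|\le L$, every nonzero vector in $\mathcal K_{n+1}$ has curvature at least $\tau^2/L$. For $0<\tau<L$, no larger bound holds uniformly in $n$.*

*Proof.* Let $u_i=r_i/\|r_i\|$, let $G$ be their Gram matrix, and put $\gamma_i=\sqrt{R_i/R_{i-1}}$. By (2.1), the vectors $u_0$ and $(u_i-\gamma_iu_{i-1})/\sqrt{1-\gamma_i^2}$, $1\le i\le n$, are orthonormal. Therefore
$$x^\top G^{-1}x=x_0^2+\sum_{i=1}^n\frac{(x_i-\gamma_ix_{i-1})^2}{1-\gamma_i^2}
=\frac12\Big[x_0^2+x_n^2+\sum_{i=1}^n\begin{pmatrix}x_{i-1}\\x_i\end{pmatrix}^{\!\top}B_i\begin{pmatrix}x_{i-1}\\x_i\end{pmatrix}\Big],$$
where
$$B_i=\frac1{1-\gamma_i^2}\begin{pmatrix}1+\gamma_i^2&-2\gamma_i\\-2\gamma_i&1+\gamma_i^2\end{pmatrix}\succ0,\qquad\det B_i=1.$$
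Thus $G^{-1}=(M_0+M_1)/2$, with $M_0=1\oplus B_2\oplus B_4\oplus\cdots$ and $M_1=B_1\oplus B_3\oplus\cdots$. One of these is completed by a final diagonal entry $1$.

Inverting $B_i$ only changes the sign of its off-diagonal entries. With $J=\operatorname{diag}((-1)^i)$, convexity of matrix inversion gives
$$JG^{-1}J=\tfrac12(M_0^{-1}+M_1^{-1})\succeq G.$$
Hence the eigenvalues $\lambda_0\ge\dots\ge\lambda_n$ of $G$ satisfy $\lambda_j\lambda_{n-j}\le1$. By conjugacy, $\kappa(\sum c_iu_i)\ge\tau\|c\|^2/(c^\top Gc)$. The min–max theorem gives $\theta_j\ge\tau/\lambda_j$, which proves the inequality.

For sharpness, apply Lemma 1(ii) with $\gamma=(L-\tau)/(L+\tau)$, $R_t=\gamma^{2t}$, $Q_t=\gamma^{2t-1}$ and $h_t=\tau R_t$. Then
$$\kappa\Big(\sum_{i=0}^nu_i\Big)=\frac{(n+1)\tau}{\sum_{i,j}\gamma^{|i-j|}}\longrightarrow\tau\,\frac{1-\gamma}{1+\gamma}=\frac{\tau^2}L.\qquad\square$$

**Remark 1.** The smallest dimension-free threshold that certifies curvature $\sigma$ is therefore $\sqrt{\sigma L}$. Also, the $t$-th CG direction lies in $\mathcal K_{t+1}$ and is $H$-conjugate to $\mathcal K_t$, so it is parallel to $r_t$. Theorem 1 thus applies equally to the truncated CG test of [9].

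## 3. Theoretical Analyses

We make the same assumption as [1].

**Assumption 1.** The function $f$ is twice continuously differentiable and bounded below, and $\|\nabla^2f(x)\|\le L_g$ for all $x$.

Admissible matrices then have norm at most $L=L_g+\varepsilon$. Throughout this section,
$$a=\frac L\tau,\qquad b=\frac{L^2}{2\eta^2}.$$

### 3.1. Iteration Complexity

Descent needs no curvature certificate, because every returned direction is a nonnegative combination of residuals.

**Lemma 2.** *Under Assumption 1, for every $\tau\ge0$, Algorithm 1 satisfies*
$$f(x_{k+1})\le f(x_k)-C\|g_k\|^2,\qquad C=\rho\min\Big\{\frac1{L+\eta},\ \frac{2\xi(1-\rho)}{L_g(1+2b)}\Big\}.$$

*Proof.* If Condition 1 fails at an index $j$, including $j=0$, then $L^2R_j\ge\eta^2(R_0-R_j)$. As in [1, Lemma 3], this gives
$$R_j\ge R_0/(1+2b).\tag{3.1}$$
By (2.3), the returned direction has the form $v=\sum_{i\le j}c_ir_i$ with $c_i\ge0$. Here $j=T-1$ for `SOL` and $j=T$ for `LC`, so Condition 1 fails at $j$. Hence
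$$-\langle g,v\rangle=\sum_{i\le j}c_iR_i\ge\sqrt{R_j}\sum_{i\le j}c_i\|r_i\|\ge\frac{\|g\|\,\|v\|}{\sqrt{1+2b}}.$$

Unless a unit `SOL` step is accepted, the step $\alpha/\xi$ fails the line-search test. Smoothness then gives $\alpha\ge2\xi(1-\rho)|\langle g,v\rangle|/(L_g\|v\|^2)$, and the claim follows.

For a unit `SOL` step, (2.3) gives $-\langle g,s_T\rangle\ge(\delta_1/h_0)R_0$. It remains to show that $\delta_1/h_0\ge1/(L+\eta)$. If $T\ge2$, Lemma 1(i) gives $h_0=L\ell_1<L\delta_1$; this case also appears in [8, Lemma 3.2]. If $T=1$, Condition 1 gives
$$\|Hr_0\|\le\|Hr_1\|+\|H^2s_1\|\le(\eta+L)\|Hs_1\|=(\eta+L)\frac{\delta_1}{h_0}\|Hr_0\|.\qquad\square$$

**Theorem 2.** *Let Assumption 1 hold, with any $\varepsilon\ge0$, $\eta>0$ and $\tau\ge0$.*

- *If $f$ is $\mu$-PL, Algorithm 1 reaches $f(x_k)-f^\star\le\varepsilon_f$ within $K=\lceil\log(\Delta/\varepsilon_f)/(2\mu C)\rceil$ iterations.*
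- *In general, it reaches $\|g_k\|\le\varepsilon_g$ within $K=\lceil\Delta/(C\varepsilon_g^2)\rceil$ iterations.*

*If $\eta\le L_g$, then $1/C=O(bL_g)$, with a constant depending only on $\rho$ and $\xi$.*

*Proof.* In the PL case, Lemma 2 contracts the gap by a factor $1-2\mu C$ at each step. In general, every iteration with $\|g_k\|>\varepsilon_g$ lowers $f$ by more than $C\varepsilon_g^2$. If $\eta\le L_g$, then $2b\ge1$ and $L+\eta\le2L\le4bL_g$. $\square$

**Remark 2.** The constant $d^2\sigma^4/(L_gL^4)$ of [1, Lemma 2] has disappeared, and $\sigma=0$ is allowed. The generalized PL bounds of [1, Theorem 1] use only a descent inequality, so they also hold with the present $C$.

### 3.2. Operation Complexity

We now bound the number of inner iterations, starting with a scalar inequality.

**Lemma 3.** *Let $A>x>B\ge0$ and $\dfrac1\lambda=\dfrac x{A-x}+\dfrac x{x-B}$. Then*
$$\sqrt{B/A}\le\frac{1-\lambda}{1+\lambda}\le e^{-2\lambda}.$$
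*The first inequality is an equality when $x=\sqrt{AB}$.*

*Proof.* We have $0<\lambda<1$ and
$$\lambda=\frac{A+B-x-AB/x}{A-B}\le\frac{\sqrt A-\sqrt B}{\sqrt A+\sqrt B},$$
with equality at $x=\sqrt{AB}$. Rearranging gives the first inequality. The second is $\operatorname{artanh}\lambda\ge\lambda$. $\square$

The first consequence is the exact worst-case residual for given curvatures.

**Theorem 3.** *If $\|H\|\le L$, $n\ge1$ and $\kappa_0,\dots,\kappa_n>0$, then*
$$\frac{\|r_n\|}{\|g\|}\le\sqrt{\Big(1-\frac{\kappa_0}L\Big)\Big(1-\frac{\kappa_n}L\Big)}\ \prod_{t=1}^{n-1}\frac{L-\kappa_t}{L+\kappa_t}.$$
*For every sequence $\kappa_0,\dots,\kappa_n\in(0,L)$, a positive definite matrix attains equality.*

*Proof.* Equation (2.6) at $t=0$ gives $Q_1=(1-\kappa_0/L)R_0$. Lemma 3, applied to $(Q_t,R_t,Q_{t+1})$, gives
$$Q_{t+1}\le\Big(\frac{L-\kappa_t}{L+\kappa_t}\Big)^2Q_t\le e^{-4\kappa_t/L}Q_t,\qquad1\le t\le n.\tag{3.2}$$
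Since $\ell_{n+1}\le R_n$, equation (2.6) at $t=n$ gives $R_n\le(1-\kappa_n/L)Q_n$. Combining these relations for $t<n$ proves the bound.

For equality, take equality in the first part of (3.2) and $R_t=\sqrt{Q_tQ_{t+1}}$ for $1\le t<n$. Take $R_n=(1-\kappa_n/L)Q_n$, $Q_{n+1}=0$ and $h_t=\kappa_tR_t$. Then apply Lemma 1(ii). $\square$

**Remark 3.** With all curvatures equal to $\tau$, the worst-case factor is $(L-\tau)/(L+\tau)$. This is the Kantorovich rate of steepest descent at condition number $L/\tau$. Condition 2 alone therefore does not provide the usual square-root acceleration of Krylov methods.

Our main result takes both conditions into account. Let $T^\star$ be the supremum of $T$ over all dimensions, all $g\neq0$ and all symmetric $H$ with $\|H\|\le L$.

**Theorem 4.** *For all $\tau,\eta>0$,*
$$T^\star\le\tfrac14E(a,b+1)+7.$$
*If $a,b>2$, then, even when $H$ is restricted to be positive definite,*
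$$T^\star\ge\tfrac14E(a-2,b-2)-1.$$
*In particular, $T^\star\sim\frac14E(a,b)$ as $\min\{a,b\}\to\infty$.*

*Proof.* Scale so that $L=1$ and $R_0=1$, and put $N_t=1-R_t=\|Hs_t\|^2$.

*Upper bound.* We show that failure of Condition 2 forces $Q_t$ to decay geometrically, while failure of Condition 1 forces $1-Q_t$ to grow geometrically. Set
$$n=T-1,\qquad b'=b+1,\qquad j=1+\Big\lceil\frac a4\log\Big(1+\frac{b'}a\Big)\Big\rceil,\qquad k=n-j.$$
Since $T=j+k+1$, it suffices to prove
$$k\le4+\frac{b'}4\log\Big(1+\frac a{b'}\Big).\tag{3.3}$$
We may assume $k\ge1$. Both conditions fail up to index $n$, so Lemma 1(i) applies. By (3.2),
$$Q_j\le e^{-4(j-1)/a}\le\frac a{a+b'}.$$
Lemma 3, applied to $(1-Q_{t+1},N_t,1-Q_t)$, gives $1-Q_t\le e^{-4h_t/N_t}(1-Q_{t+1})$. Hence
$$4\sum_{t=j}^{n-1}\frac{h_t}{N_t}\le\log\frac1{1-Q_j}\le\log\Big(1+\frac a{b'}\Big).\tag{3.4}$$

To bound this sum from below, put
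$$X_t=\frac{\eta^2N_t}{h_t}=\eta^2N_t\Big(\frac1{m_t}+\frac1{\ell_{t+1}}\Big),\qquad j\le t\le n-1.$$
Recall that $\delta_t=\ell_t+m_t$. Failure of Condition 1 and (2.2) give
$$X_t^2<\eta^2N_t\Big(\frac1{\delta_t}+\frac1{\delta_{t+1}}\Big)\le X_t.$$
In particular, $X_t<1$. Summing and regrouping,
$$\sum X_t^2\le\eta^2\Big[\frac{N_j}{\delta_j}+\frac{N_{n-1}}{\delta_n}+\sum_{t=j+1}^{n-1}\frac{N_{t-1}+N_t}{\delta_t}\Big],$$
$$\sum X_t=\eta^2\Big[\frac{N_j}{m_j}+\frac{N_{n-1}}{\ell_n}+\sum_{t=j+1}^{n-1}\Big(\frac{N_{t-1}}{\ell_t}+\frac{N_t}{m_t}\Big)\Big].$$

For the interior terms, Cauchy–Schwarz and $N_t-N_{t-1}=\delta_t$ yield
$$\frac{N_{t-1}}{\ell_t}+\frac{N_t}{m_t}\ge\frac{(\sqrt{N_{t-1}}+\sqrt{N_t})^2}{\delta_t}\ge\frac{3N_{t-1}+N_t}{\delta_t}=2\,\frac{N_{t-1}+N_t}{\delta_t}-1.$$
For the first boundary term, $y=\eta^2N_j/m_j\le X_j<1$, so $\eta^2N_j/\delta_j\le y\le(y+1)/2$. The other boundary term is treated in the same way. Consequently,
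$$\sum X_t^2\le\frac12\sum X_t+1+\frac{k\eta^2}2.$$

The mean $\bar X$ of these $k$ numbers thus satisfies $\bar X^2\le\bar X/2+1/k+\eta^2/2$. Dividing by $\bar X$ when $\bar X>1/2$, we obtain $\bar X\le1/2+2/k+\eta^2$. Since $2\eta^2/(1+2\eta^2)=1/b'$,
$$\sum_{t=j}^{n-1}\frac{h_t}{N_t}=\eta^2\sum\frac1{X_t}\ge\frac{\eta^2k}{\bar X}\ge\frac k{b'(1+4/k)}\ge\frac{k-4}{b'}.$$
Together with (3.4), this proves (3.3).

*Lower bound.* Let $\alpha=4/(a-2)$ and $\beta=4/(b-2)$. The inequality $\coth(x/2)<1+2/x$ gives $2\coth(\alpha/2)<a$ and $2\coth(\beta/2)<b$. Starting at $R_0=1$, define
$$R_{t+1}=\min\big\{e^{-\alpha}R_t,\ 1-e^\beta(1-R_t)\big\}.\tag{3.5}$$
Let $n$ be the last index with $R_n>0$.

The first branch is the minimum exactly when $R_t\ge(e^\beta-1)/(e^\beta-e^{-\alpha})$. So there is $1\le j\le n$ such that $R_j=e^{-\alpha j}$ and the second branch is used from then on. Thus $e^{\beta(n+1-j)}(1-R_j)\ge1$. By (1.1),
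$$n+1\ge\frac1\alpha\log\frac1{R_j}+\frac1\beta\log\frac1{1-R_j}\ge\tfrac14E(a-2,b-2).\tag{3.6}$$

Now reset $R_{n+1}=0$, put $Q_t=(R_{t-1}+R_t)/2$, and define $h_t$ by (2.6). Lemma 1(ii) realizes these data with $0\prec H\preceq I$. For $1\le t\le n-1$, recursion (3.5) implies
$$\delta_t\ge\max\{(e^\alpha-1)R_t,\ (1-e^{-\beta})N_t\},\qquad
\delta_{t+1}\ge\max\{(1-e^{-\alpha})R_t,\ (e^\beta-1)N_t\}.$$
Therefore
$$\frac1{h_t}=\frac2{\delta_t}+\frac2{\delta_{t+1}}\le\min\Big\{\frac{2\coth(\alpha/2)}{R_t},\frac{2\coth(\beta/2)}{N_t}\Big\}<\min\Big\{\frac a{R_t},\frac b{N_t}\Big\}.$$
It follows that $h_t>\tau R_t$ and, by (2.2), that $\|Hr_t\|^2=h_t/2>\eta^2N_t$. Also $1/h_0=2/(1-e^{-\alpha})<a$. Both conditions fail for every $t<n$, so $T\ge n$.

The asymptotic statement follows from the monotonicity and homogeneity of $E$. $\square$

**Remark 4.** For fixed $b>2$, $T^\star$ grows like $\log(1/\tau)$ as $\tau\to0$, and it is infinite at $\tau=0$. A positive threshold is thus necessary for a dimension-free inner cost, although Theorem 2 shows that it is unnecessary for descent.

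Combining Theorems 2 and 4 gives the operation complexity.

**Corollary 1.** *Under the assumptions of Theorem 2, with $\tau>0$, Algorithm 1 needs $O\big(K(1+E(a,b+1))\big)$ gradient and Hessian-vector product evaluations, in every dimension.*

### 3.3. Matching Lower Bounds

A long inner run can also end in a poor direction.

**Lemma 4.** *Let $a\ge8$ and $b>2$. There are $n\ge\frac14E(a-2,b-2)-1$ and a pair $(H,g)$ of dimension $n+1$, with $\|H\|\le L$, for which MINRES uses $n$ products and returns an `LC` direction. The cosine $\gamma$ of its angle with $-g$ satisfies $0<\gamma^2\le8/(b-2)$.*

*Proof.* In the construction (3.5), reverse the sign of $h_{n-1}$, as Lemma 1(ii) permits. By (2.2), Condition 1 still fails for $t<n$. Condition 2 now holds at $T=n-1$, and $\gamma^2=R_{n-1}$ by (2.1).

The definition of $n$ gives $1-R_n\ge e^{-\beta}$. According to the branch used in (3.5), either $R_{n-1}=e^\alpha R_n\le e^{2/3}\beta$, or $1-R_{n-1}\ge e^{-2\beta}$. In both cases $R_{n-1}\le2\beta$. $\square$

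**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds whenever $a,b\ge C_0$, for every $\varepsilon\ge0$.*

- *If $L_g\ge C_0\mu$, there is a $\mu$-PL instance on which Algorithm 1 needs at least $C_0^{-1}b(L_g/\mu)\log(\Delta/\varepsilon_f)$ iterations.*
- *If $L_g\Delta\ge C_0\varepsilon_g^2$, there is an instance on which it needs at least $C_0^{-1}bL_g\Delta/\varepsilon_g^2$ iterations.*

*Both instances satisfy Assumption 1, have initial gap $\Delta$, and use admissible matrices. Each of these iterations costs at least $E(a,b)/C_0$ products.*

*Proof.* We first construct a slow run on a convex function. We then modify the function near the iterates to make the matrices admissible.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near zero and vanishes on $[1,\infty)$. For symmetric $B$ and $\varrho>0$, let
$$\phi_{B,\varrho}(x)=\tfrac12\chi(\|x\|^2/\varrho^2)\langle x,Bx\rangle.$$
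Differentiation gives $\|\nabla^2\phi_{B,\varrho}\|\le C_\chi\|B\|$, with $C_\chi$ depending only on $\chi$. Put $\omega=1/(1+2C_\chi)$ and $\Lambda=\omega L_g$.

Apply Lemma 4 with $\omega L$ in place of $L$. For large $C_0$, the resulting instance has dimension $d\ge3$, costs at least $E(a,b)/C_0$ products, and satisfies
$$\gamma^2\le\frac{16}{\omega^2b}\le\frac1{100}.$$
The tests are invariant under orthogonal transformations and under scaling of $g$. Hence, given $g\ne0$ and any unit vector $u$ with $\langle u,g\rangle=-\gamma\|g\|$, some orthogonal conjugate of this matrix makes MINRES return $\gamma\|g\|u$ at the same cost.

*The slow run.* Write $x=(\zeta,w)\in\mathbb R\times\mathbb R^{d-1}$ and let
$$F(x)=\psi(\zeta)+\tfrac\Lambda2\|w\|^2,\qquad0\le\psi''\le\Lambda,\qquad\min\psi=\psi(0)=0.$$
Start with $w=0$ and $\psi(\zeta)=\Delta$. We maintain the invariant $\Lambda\|w\|\le|\psi'(\zeta)|$.

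At an iterate with gradient $g=(\psi',\Lambda w)$, choose $u=(u_1,u_2)$ as follows. If $\Lambda\|w\|\ge\gamma\|g\|$, take $u_1=0$. Otherwise, take $u_1=-\gamma\|g\|/\psi'$ and $u_2\perp w$. Both choices are possible since $d\ge3$, and both give $\|u_2\|^2\ge1/2$. By convexity of $\psi$,
$$F(x+\lambda u)\ge F(x)-\lambda\gamma\|g\|+\Lambda\lambda^2/4.$$
Any accepted step therefore has $\lambda\le4\gamma\|g\|/\Lambda$, and lowers $F$ by at most
$$\gamma^2\|g\|^2/\Lambda\le2\gamma^2\psi'(\zeta)^2/\Lambda.\tag{3.7}$$

In the first case, $\zeta$ is unchanged and $\|w\|$ decreases. In the second, the gradient changes by at most $4\gamma\|g\|$. The new value of $\Lambda\|w\|$ is then at most $5\gamma\|g\|$, while the new $|\psi'|$ is at least $(1-5\gamma)\|g\|$. The invariant persists in both cases.

For the PL claim, take $\psi(\zeta)=\mu\zeta^2$. By (3.7), $F(x_{k+1})\ge(1-8\gamma^2\mu/\Lambda)F(x_k)$. So at least $\Lambda\log(\Delta/\varepsilon_f)/(16\gamma^2\mu)$ iterations are needed.

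For the general claim, take
$$\psi(\zeta)=\frac{4\varepsilon_g^2}\Lambda\Big(\sqrt{1+\big(\Lambda\zeta/(2\varepsilon_g)\big)^2}-1\Big).$$
Here $|\psi'|\le2\varepsilon_g$, and $\|\nabla F\|\le\varepsilon_g$ implies $F\le2\varepsilon_g^2/\Lambda\le\Delta/2$. By (3.7), at least $\Lambda\Delta/(16\gamma^2\varepsilon_g^2)$ iterations are needed.

*Admissibility.* Consider the finitely many iterations just counted, with distinct iterates $x_k$ and matrices $H_k$. Define
$$B_k=\frac{L_g}LH_k-\nabla^2F(x_k),\qquad f=F+\sum_k\phi_{B_k,\varrho}(\cdot-x_k).$$
For small $\varrho$, the supports are disjoint, and none contains an iterate or line-search trial point other than its centre. Each perturbation has zero value and gradient at its centre. The run is therefore unchanged.

Since $\|B_k\|\le2\Lambda$, we have $\|\nabla^2f\|\le(1+2C_\chi)\Lambda=L_g$. Moreover,
$$\|H_k-\nabla^2f(x_k)\|=(\varepsilon/L)\|H_k\|\le\varepsilon.$$
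Finally, $f-F\to0$ in $C^1$ as $\varrho\to0$. At each centre $F>0$, and in the PL case also $\|\nabla F\|^2\ge4\mu F$. Thus, for small $\varrho$, we have $f^\star=0$, and in the PL case $f$ is $\mu$-PL. $\square$

**Remark 5.** In the range of Theorem 5, with $\eta\le L_g$ and fixed line-search parameters, the worst-case iteration and operation complexities on general functions are
$$\Theta\Big(b\,\frac{L_g\Delta}{\varepsilon_g^2}\Big)\qquad\text{and}\qquad\Theta\Big(b\,E(a,b)\,\frac{L_g\Delta}{\varepsilon_g^2}\Big).$$
This includes exact Hessians. The factor $bE(a,b)$ is the worst-case overhead of the method relative to gradient descent under Assumption 1.

### 3.4. Testing the Update Direction

In the example of Theorem 1, the Krylov subspace contains directions of curvature close to $\tau^2/L$, but no residual reveals them. The update directions do. By (2.3),
$$s_{t+1}-s_t=\delta_{t+1}p_t,\qquad p_t=\sum_{i\le t}\frac{r_i}{h_i}.$$
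Put $S_t=\sum_{i\le t}1/h_i$ and $S_{-1}=0$. By (2.4),
$$\langle p_t,Hp_t\rangle=S_t,\qquad\|p_t\|^2=\sum_{i\le t}R_i(S_i^2-S_{i-1}^2).\tag{3.8}$$
So $\kappa(p_t)$ can be updated with scalar operations. The following test is the one used for this direction in [11].

**Condition 3 (Limited Curvature of the Update).** If Conditions 1 and 2 fail at $t$ and $\kappa(p_t)\le\tau$, return $p_t/S_t$ with `Type = LC`.

Our analysis uses the link between strings and Hardy inequalities. The classical criterion [15] locates the lowest eigenvalue of a string within a factor four, and test functions corresponding to the $p_t$ appear in [16].

**Theorem 6.** *Suppose $h_0,\dots,h_n>0$, and let $\nu=\min_{t\le n}\kappa(p_t)$. The smallest Ritz value on $\mathcal K_{n+1}$ satisfies*
$$\nu/2\le\theta_0\le\nu.$$
*The constant $1/2$ is optimal.*

*Proof.* The upper bound is immediate. Let $v=\sum c_ir_i$ minimize $\kappa$ on $\mathcal K_{n+1}$. The residuals are conjugate and have positive inner products, so we may take all $c_i\ge0$. Stationarity gives
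$$c_ih_i=\theta_0\sum_jc_jR_{\max\{i,j\}},$$
which is nonincreasing in $i$.

Let $z$ be the continuous function on $[0,S_n]$ with $z(0)=0$ and slope $c_ih_i$ on $(S_{i-1},S_i)$. It is increasing and concave. Hence $w(x)=z(x)z'(x)/x$ is nonnegative and nonincreasing.

Set $R(x)=R_i$ on $(S_{i-1},S_i)$ and $\Phi(x)=\int_0^x2yR(y)\,dy$. By (3.8), $\Phi(S_t)=\|p_t\|^2\le S_t/\nu$. Since $\Phi$ is convex between consecutive nodes, $\Phi(x)\le x/\nu$ throughout.

The superlevel sets of $w$ are intervals starting at zero, so $\int w\Phi'\le\nu^{-1}\int w$. Using (2.4), Cauchy–Schwarz, and Hardy's inequality $\|z/x\|_{L^2}\le2\|z'\|_{L^2}$, we obtain
$$\|v\|^2=\int2zz'R=\int w\Phi'\le\frac1\nu\int\frac zx\,z'\le\frac2\nu\int(z')^2=\frac2\nu\langle v,Hv\rangle.$$

For sharpness, take $h_t=1$ and $R_t=1/(2t+1)$, which Lemma 1(ii) realizes for large enough $L$. By (3.8), every $\kappa(p_t)$ equals $1$. Choosing $z_i=\sqrt i$ in (2.4) gives $\langle v,Hv\rangle\sim\frac14\log n$ and $\|v\|^2\sim\frac12\log n$. $\square$

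**Corollary 2.** *Let $\tau>0$ and add Condition 3 to Algorithm 1. Lemma 2, Theorem 2 and the upper bound in Theorem 4 remain valid. In addition,*
$$T\le1+\sqrt{\frac L{8\tau}}\ \log\frac{4(L^2+\eta^2)}{\eta^2}.$$

*Proof.* The new direction is a nonnegative combination of $r_0,\dots,r_T$, and Condition 1 fails at $T$. So the proof of Lemma 2 applies. An extra test cannot increase $T$.

Let $n=T-1\ge0$. By Theorem 6, the compression $\widehat H$ of $H$ to $\mathcal K_{n+1}$ has spectrum in $[\tau/2,L]$. For polynomials $\pi$ of degree at most $n$, we have $\pi(H)g=\pi(\widehat H)g$. The Chebyshev polynomial of this interval, normalized by $\pi(0)=1$, gives
$$\frac{R_n}{R_0}\le4\Big(\frac{\sqrt{2a}-1}{\sqrt{2a}+1}\Big)^{2n}\le4e^{-4n/\sqrt{2a}}.$$
Comparison with (3.1) proves the bound. $\square$

**Remark 6.** A bound of this form is stated in [1, Lemma 6] for a range contained in $\tau>0.8L$. Theorem 4 shows that it cannot extend to all thresholds under the original tests. With Condition 3 it holds for every $\tau>0$. The output is still either an iterate satisfying Condition 1 or a descent direction of curvature at most $\tau$.

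**Example 1.** Let $L=1$, $\tau=10^{-4}$ and $\eta=10^{-2}$. Theorem 4 gives $2386\le T^\star\le2394$. With Condition 3, every instance has $T\le375$.

## 4. Conclusion

We determined the worst-case cost of the two termination conditions in Newton-MR with inexact Hessians. The inexactness tolerance controls the number of outer iterations, while the entropy function $E(a,b)$ controls the length of each inner run. Neither bound involves the dimension, and both are attained simultaneously up to constants. Testing residuals certifies curvature $\tau^2/L$ and permits a steepest-descent rate. Testing update directions certifies $\tau/2$ and gives an accelerated rate without damping. These results concern exact arithmetic and worst-case instances; we have not studied the practical effect of Condition 3.

## A. Appendix

### A.1. Proof of Properties 1

The residual $r_j$ is the component of $r_0$ orthogonal to $H\mathcal K_j$. For $i<j$, both $r_i-r_j$ and $Hr_i$ belong to $H\mathcal K_j$. This gives the first two identities in (2.1). The third follows from $Hs_j=r_0-r_j$.

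Conjugate vectors with nonzero $h_i$ are linearly independent. Hence $r_0,\dots,r_t$ is a basis of $\mathcal K_{t+1}$ for $t\le n$.

Let $y_j=r_{j-1}-r_j$. By (2.1), these vectors are orthogonal, $\|y_j\|^2=\delta_j$, and
$$\langle y_j,Hr_t\rangle=h_t(\mathbf 1_{j=t+1}-\mathbf 1_{j=t}).$$
Thus $y_{t+1}\ne0$ for $t\le n$, and $y_1,\dots,y_{t+1}$ is an orthogonal basis of $H\mathcal K_{t+1}$. Expanding $Hr_t$ in this basis proves (2.2).

For $i<j$, we have $\langle r_i,Hs_j\rangle=\langle r_i,r_0-r_j\rangle=R_i-R_j$. Expanding $s_j$ in the conjugate basis proves (2.3).

Finally, the second identity in (2.4) follows from conjugacy. The first follows from the orthogonal decomposition $v=\sum_{i=1}^tz_iy_i+z_{t+1}r_t$ and summation by parts. $\square$
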